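# Max-Min Power Control with Interference Cancellation on a Square Cellular Grid: Sharp NP-Hardness and Aperiodic Optima

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

Max-min power control with single-stage interference cancellation is known to be NP-hard when the channel gains can be chosen freely. We determine how much of this hardness survives in the cellular model in which the problem has been simulated: transmitters on a square lattice, one receiver per cell, geometric path loss with exponent α > 2, and a common power budget. For any fixed exponent, budget and number of cancellation stages, two thresholds classify all SINR targets. Up to the first, every network is feasible. From the second on, cancellation is useless. For every target in between, feasibility is NP-hard, even with a small constant gap. Under the exponential time hypothesis, K links then require time 2^{Ω(√K)}, and we match this bound for rational parameters. For infinite periodic networks the same targets are undecidable, and there is a periodic network in which every periodic power allocation loses a constant factor.

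*Index Terms*— Aperiodic tilings, cellular networks, computational complexity, interference cancellation, power control

#### 1. INTRODUCTION

When receivers treat interference as noise, a common signal-to-interference-plus-noise ratio (SINR) target can be tested by linear programming (LP). Karipidis, Yuan and Larsson [1] let each receiver first decode and remove one interfering signal. They cast the resulting problem as a mixed-integer linear program and showed that it is NP-hard. The framework and its analysis were extended to successive interference cancellation (IC) in [2].

The hardness proof and the simulation of [1] concern different networks. The proof designs the gains individually and makes most of them negligible. The simulation puts the transmitters on a square lattice, keeps each receiver in its own cell, derives all gains from distances, and gives all links the same budget. There the solver performs well, and one may hope that so rigid a model admits a polynomial algorithm.

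Earlier geometric hardness results do not settle this question. Link scheduling in the plane is NP-hard with fixed powers [3], with power control [4, 5], and with IC [6]. In those problems the difficulty lies in choosing which links share a slot, and the reduction may place the nodes anywhere. Link activation with IC [7] also involves a choice of links. In the present problem all links are active, and the only input is the position of each receiver in its cell.

In this work, we show that the cellular problem is NP-hard at every fixed target, except where it is always feasible or where IC is impossible. This holds for every path-loss exponent α > 2, every budget, and any number of IC stages. With the parameters of [1], the hard range includes all targets from 1/2 to 125. The hardness has a constant gap, so there is no polynomial-time approximation scheme unless P = NP. We also determine the running time needed for approximation, assuming the exponential time hypothesis (ETH). To our knowledge, no hardness result was known for this problem under geometric path loss.

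The same construction has a consequence with no counterpart in conventional power control. Without IC, an infinite periodic network has an optimal allocation of the same period, so a wrap-around computation is exact. With IC, we exhibit a periodic network for which periodic allocations of every period fall short, and we show that the optimum cannot be approximated arbitrarily well by any algorithm. The gap in all these statements depends on the fixed parameters. It is small, and we obtain it by an existence argument.

Two neighboring links with co-located receivers must transmit at unequal powers. Exchanging their roles preserves the total power but reverses the dipole moment of the interference. We detect this reversal with distant clusters that are tuned to the edge of feasibility. The main difficulty is to find such a cluster at every target, and to ensure that its own decoding choices do not mask the signal. The logical layer uses standard ideas: planar formulas [8], orientation constraints in the spirit of [9], and Wang tiles [10].

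#### 2. PRELIMINARIES

Throughout, we fix α > 2, a budget P > 0, and a number of stages s ∈ {1, 2, …, ∞}. The case of [1] is s = 1. A *layout* consists of a set 𝒦 ⊂ ℤ² of transmitters and, for each k ∈ 𝒦, a receiver r_k ≠ k in the cell k + [−1/2, 1/2]². We call r_k − k the *offset* of link k. The gains are

$$G_{\ell k}=|\ell-r_k|^{-\alpha}.\tag{1}$$

For ℓ ≠ k we have G_{ℓk} ≤ 2^α, and Σ_{ℓ≠k} G_{ℓk} is at most a constant Γ. A layout is *square* if 𝒦 = {1, …, n}², so that K = |𝒦| = n². It is *periodic* if 𝒦 = ℤ² and the offsets are invariant under Nℤ² for some N. A finite layout is also called a *cluster*.

A *pattern* π assigns to each receiver k a finite sequence of distinct links m₁, …, m_j = k, with j ≤ s + 1, which it decodes in this order. For a target T, the constraints are

$$G_{m_ik}\,p_{m_i}\ \ge\ T\Big(\nu_k+\sum_{\ell\notin\{m_1,\dots,m_i\}}G_{\ell k}\,p_\ell\Big)\qquad\forall k,\ \forall i .\tag{2}$$

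Here ν_k > 0 is the *ambient level*, which comprises the noise and any interference from outside the layout. Unless stated otherwise, ν ≡ 1. An allocation p ∈ [0, P]^𝒦 *achieves* T if it satisfies (2) for some pattern, and T is then *feasible*. The supremum of the feasible targets is t\*. It is attained for clusters.

Deleting links preserves feasibility. Conversely, we can fill any unused cells with very short links at an arbitrarily small loss. Indeed, give these *fillers* a small power w and a length λ with wλ^{−α} ≥ T(1 + ΓP). They achieve T without IC, and they add at most wΓ to the interference at any receiver.

The two thresholds are defined by

$$T_{\min}:=\inf_{\text{clusters}}t^*,\qquad T_{\max}(1+T_{\max})=2^\alpha P,\quad T_{\max}>0.\tag{3}$$

Transmitting at full power without IC shows that T_min ≥ 2^{α/2}P/(1 + ΓP) > 0.

Now fix T and a cluster, and ignore the budget. Each inequality in (2) bounds one power from below by a nondecreasing function of the others. Hence, as in [11], the solution set of a pattern is closed under componentwise minima. If it is nonempty, it has a least element q^π(ν). Let

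$$\mu^\pi(\nu):=\max_k q^\pi_k(\nu),\qquad \mu(\nu):=\min_\pi\mu^\pi(\nu),$$

where μ^π = ∞ if there is no solution. The target is feasible under ν exactly when μ(ν) ≤ P.

**Lemma 1.** *The vector q^π(ν) is nondecreasing and positively homogeneous in ν. Where it is finite, it is locally Lipschitz in ν and in the receiver positions. The function μ^π is continuous with values in (0, ∞].*

*Proof.* The first claim is immediate from (2). Suppose that the gains and ambient levels change by a small relative amount ξ. Multiplying a solution by 1 + Aξ creates a slack of AξTν_k in (2). This absorbs the change if A is large enough in terms of the received powers and ν. Applying this in both directions gives the Lipschitz property. Finally, a bounded limit of solutions is a solution, so μ^π is also continuous where it is infinite. ∎

#### 3. TWO BUILDING BLOCKS

In this section, we construct the two clusters from which all our networks are built. A *switch* consists of two adjacent transmitters whose receivers both lie at the midpoint between them. All four gains equal 2^α. Its two *state vectors* give one transmitter the power T(1 + T)2^{−α} and the other the power T2^{−α}.

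**Lemma 2.** *Let ν > 0 be a scalar. If both ambient levels of a switch are at most ν, then ν times either state vector satisfies (2), with one IC stage. If both are at least ν, then every solution of (2) dominates ν times a state vector, in which the stronger transmitter is one with the larger actual power.*

*Proof.* For the first claim, the receiver of the weak link cancels the strong link, and the other receiver cancels nothing. For the second, each signal is decoded somewhere, so both received powers are at least Tν. The first signal that a receiver decodes faces the other as interference. Its received power is therefore at least T(ν + Tν). ∎

The second block must be exactly at the edge of feasibility, and it must be adjustable. It may have several optimal patterns, and we need all of them to look alike from far away. For a power vector q, call Σ_k q_k its *total* and Σ_k q_k k ∈ ℝ² its *moment*.

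**Lemma 3.** *Let T > T_min. There are clusters C_λ, indexed by λ near some λ₀ > 0, which differ only in one receiver that moves linearly with λ. There are also a nonempty set Π of patterns and a constant β > 0 such that, at unit ambient level:*

1. *in C_{λ₀}, μ^π = P for π ∈ Π and μ^π > P for π ∉ Π;*
2. *the least solutions q^π of C_{λ₀}, π ∈ Π, all have the same total and the same moment;*
3. *for π ∈ Π and λ ≤ λ′ near λ₀, the least solutions satisfy q^π_{λ′} ≥ (1 + β(λ′ − λ)) q^π_λ.*

*Proof.* Call a cluster *critical* if μ = P and it is a limit of clusters with the same transmitters and μ < P. Critical clusters exist. Take a cluster in which T is infeasible, and multiply all its offsets by θ ∈ (0, 1]. For small θ we have μ < P, and the least θ with μ ≥ P gives a critical cluster.

Call a pattern *optimal* if μ^π = P. Call a critical cluster *extremal* if it has the fewest optimal patterns among all critical clusters. Let C be extremal, let Π be its set of optimal patterns, and let C^j → C with μ(C^j) < P.

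*Adding a probe.* Let y ∈ ℤ² be so far from C that all gains between a link in cell y and the links in the cells of C are below T/P. Within the budget, such a link can neither cancel nor be cancelled. The usable patterns of the enlarged cluster are thus patterns of C.

For e ∈ {±e₁, ±e₂} and 0 < λ ≤ 1/4, let C^j(λe) be C^j together with the link from y to y + λe. For small λ this link is a filler, so μ(C^j(λe)) < P. On the other hand, p_y ≥ Tλ^α raises the ambient level throughout C^j by a factor of at least 1 + γλ^α, where γ > 0 does not depend on j. Hence μ(C^j(λe)) ≤ P implies (1 + γλ^α)μ(C^j) ≤ P.

Since μ(C^j) → P, for large j there is a least λ = λ_j(e) at which μ(C^j(λe)) = P, and λ_j(e) → 0. The cluster C^j(λ_j(e)e) is critical. Each of its optimal patterns has μ^π(C^j) ≤ P, and so belongs to Π when j is large. By extremality, its set of optimal patterns is all of Π. In particular, it is extremal too.

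*Totals and moments.* Write F_q(x) = Σ_ℓ q_ℓ|x − ℓ|^{−α}. Fix π ∈ Π, and let (q, w) be its least solution in C^j(λ_j(e)e), where w is the power of y. Then q is the least solution in C^j under the ambient levels 1 + wG_{yk}, and

$$w=T\lambda_j(e)^\alpha\big(1+F_q(y+\lambda_j(e)e)\big).\tag{4}$$

Thus w → 0, and for large j the peak power P is attained in q. The peak of q is strictly increasing in w, by Lemma 1, and the gains G_{yk} do not depend on e. It follows that w = w_j^π and q = q_j^π *do not depend on e*. Moreover, q_j^π tends to the least solution q^π of C.

Take π, π′ ∈ Π. By (4), the function

$$\log(1+F_{q_j^\pi})-\log(1+F_{q_j^{\pi'}})$$

has the same value, log(w_j^π/w_j^{π′}), at all four points y + λ_j(e)e. Apply Rolle's theorem in each coordinate direction and let j → ∞. We find that log(1 + F_{q^π}) and log(1 + F_{q^{π′}}) have the same gradient at y. This holds for every sufficiently distant lattice point y.

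If q has total a and moment d, then, since α > 2,

$$\frac{\mathrm d}{\mathrm dR}\log\big(1+F_q(Re_i)\big)=-\alpha aR^{-\alpha-1}-\alpha(\alpha+1)d_iR^{-\alpha-2}+O(R^{-\alpha-3}).$$

Letting R → ∞ through the integers shows that q^π and q^{π′} have the same total and moment. So every extremal cluster has property 2.

*Adjustability.* Fix y, e and a large j with λ₀ := λ_j(e) < 1/4, and put C_λ := C^j(λe). Since C_{λ₀} is extremal, properties 1 and 2 hold. Only the inequality of receiver y depends on λ. It reads

$$p_y\ge T\lambda^\alpha+T\sum_{\ell\ne y} \lambda^\alpha|\ell-y-\lambda e|^{-\alpha}p_\ell .$$

Every coefficient on the right has logarithmic derivative at least α/λ − 4α/3 ≥ α in λ. Hence q^π_{λ′} ≥ q^π_λ. The inequality is tight in a least solution, so the power of y grows by a factor of at least 1 + α(λ′ − λ). This raises every ambient level in C^j by a factor of at least 1 + β(λ′ − λ), for some β ∈ (0, α]. Lemma 1 now gives property 3. ∎

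We call any translate of C_λ a *guard*.

#### 4. EMBEDDING A FORMULA IN THE GRID

Switches will represent variables, and guards will represent clauses. We first bring formulas into a form suited to them.

A *grid formula* has variables at some points of ℤ² with odd coordinate sum, and clauses at some points with even coordinate sum. All these points lie on the *mesh* formed by the lines on which one coordinate is divisible by M, a large odd constant. Each variable v comes with a diagonal e_v ∈ {(1, 1), (1, −1)}, and an assignment chooses σ_v = ±e_v. For a clause c adjacent to v, we have σ_v·(c − v) = ±1, and we say that v *loads* c if the sign is positive. Each clause c has D_c ≥ 1 adjacent variables, and it is violated when all of them load it.

The interference that the switches cause at a guard will be governed by

$$h_c(\sigma):=\sum_v\frac{\sigma_v\cdot(c-v)}{|c-v|^{\alpha+2}}.\tag{5}$$

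**Lemma 4.** *If M is large enough, then h_c ≥ D_c − 0.6 when c is violated, and h_c ≤ D_c − 1.4 otherwise.*

*Proof.* The adjacent variables contribute D_c in the first case and at most D_c − 2 in the second. Any other term has absolute value at most √2|c − v|^{−3}. By symmetry, let c lie on a horizontal mesh line. This line contributes at most 2√2 Σ_{b=3,5,…} b^{−3} < 0.15.

On the nearest vertical mesh line, the remaining variables are at positions c + (a, b), with a fixed, b ≠ 0 and a + b odd. For odd a, they contribute at most 2√2 Σ_{b=2,4,…} b^{−3} < 0.43. For even a, they contribute at most 2√2(5^{−3/2} + Σ_{b=3,5,…} b^{−3}) < 0.43.

Every other line is at a distance d ≥ M/2 and contributes O(d^{−2}), for a sum of O(M^{−2}). The total is below 0.6 for large M. ∎

We fix such an M. To treat finite and infinite networks together, we encode a *tiling problem*. It has a finite color set Σ and an array of squares, indexed by {1, …, m}² or by ℤ². Each square has a list of allowed tiles, which are elements of Σ⁴. A tiling selects a tile from each list so that the colors on shared sides agree.

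**Lemma 5.** *Given Σ, one can compute a size B and a B × B block for each possible list, such that juxtaposing the blocks gives a grid formula that is satisfiable exactly when a tiling exists. A satisfying assignment determines a tiling, and the tile in each square is read from its block by a rule that depends only on the list.*

*Proof.* Give each square Boolean variables for the bits of its four colors. Express membership in its list by clauses of at most three literals, using auxiliary variables. For corresponding bits x, x′ of two neighboring squares, place the clauses x ∨ ¬x′ and ¬x ∨ x′ at fixed positions on the shared side.

Draw the incidence graph, and remove the crossings inside each square by Lichtenstein's crossover gadget [8]. Replace every variable with more than two occurrences by a cycle of implications between copies, one copy per occurrence. The graph is now plane, with degrees at most three, and no variable has three occurrences of the same sign.

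Redraw it along a sufficiently fine grid, with variables at odd nodes and clauses at even nodes. Occurrences of equal sign are consecutive around each variable. We can therefore let the positive ones leave to the north or east, and the negative ones to the south or west. Put e_v = (1, 1), and let −e_v mean "true". A variable then loads the direction of an occurrence exactly when that literal is false. Use one grid, with an even number of steps per side, for all lists, and dilate it by M. This preserves parities, and two points of the drawing are now adjacent only if they are consecutive on an edge.

Turn the interior odd points of each edge into variables, and the interior even points into clauses. Choose the diagonal of each new variable so that its two neighbors are loaded by opposite values. If the original variable loads the first clause on the edge, then each new variable is forced to load the next clause, and the end clause is loaded. If it does not, the new variables can all point backwards, and the end clause is not loaded. Thus each edge transmits its literal.

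On the outer boundary of a finite array, omit the side clauses. The dangling edges impose no condition. ∎

We now pass from formulas to networks. For a large integer L, let Λ(a, b) := L(a − b, a + b). This map is a similarity, and it sends the diagonals to the coordinate axes. For each variable v, place a switch with transmitters Λv and Λv + Λe_v/(2L). The value σ_v corresponds to the state whose stronger transmitter is on the side of Λσ_v. For each clause c, place a guard translated by Λc. It remains to choose the parameter λ of each guard.

**Proposition 6.** *Let T_min < T < T_max. There are δ > 0, an integer L, and a finite table of rational offsets in the open cell with the following property. Given a grid formula, read each offset of each switch and guard from the table, according to the formula within a bounded distance, and put fillers in any set of other cells. Then:*

(a) *if the formula is satisfiable, (1 + δ)T is feasible;*

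(b) *every allocation that achieves (1 − δ)T yields a satisfying assignment, by comparing the two powers in each switch.*

*Proof.* We first work without fillers and with real offsets. Implied constants do not depend on L or on the formula. Put

$$\varepsilon:=\alpha T^2\,2^{-3\alpha/2-2}L^{-\alpha-1},\qquad \eta:=\varepsilon/10 .$$

*Tuning.* Give every switch, as its reference vector, the average of its two state vectors. Give every guard the reference vector q^{π₀}, for a fixed π₀ ∈ Π. For a receiver k of guard c, at its position in C_{λ₀}, let ν̄_k be one plus the interference from the reference vectors of all other switches and guards within distance ρ := L^{2/(α−2)} of c in the formula. Then 1 ≤ ν̄_k ≤ 1 + O(L^{−α}). The omitted clusters would contribute O(L^{−α}ρ^{2−α}) = O(L^{−α−2}).

By Lemma 1, property 3 of Lemma 3 and the intermediate value theorem, there is λ_c = λ₀ − O(L^{−α}) such that guard c satisfies

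$$\mu\big((1+\varepsilon(D_c-1))\,\bar\nu\big)=P.\tag{6}$$

We choose λ_c as a function of the formula within distance ρ of c. This gives a finite table.

*The field at a guard.* Say that a power vector is *near σ* if, up to componentwise factors 1 + O(L^{−α}), it equals the state vector of σ_v on every switch v, and some q^π with π ∈ Π on every guard. For such a vector, we claim that one plus the interference from the other clusters, at any receiver k of guard c, equals

$$\big(1+\varepsilon\,(h_c(\sigma)+O(1/L))\big)\,\bar\nu_k .\tag{7}$$

The factors 1 + O(L^{−α}) and the change from λ₀ to λ_c alter the interference by O(L^{−2α}) = O(L^{−α−2}). Apart from these, each cluster differs from its reference by a signed vector of total zero. By Taylor expansion, such a vector with moment d produces, at displacement X, the field

$$\alpha\,\frac{d\cdot X}{|X|^{\alpha+2}}+O(|X|^{-\alpha-2}).$$

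For a guard, d = 0 by property 2 of Lemma 3. For switch v, we have d = T²2^{−α−1}Λσ_v/(2L) and X = Λ(c − v) + O(1). The main term is then ε times the term of v in (5), up to the same order of error. The errors sum to O(L^{−α−2}) = O(ε/L), which proves (7).

*A satisfying assignment makes T feasible with noise 1 + η.* Let σ be satisfying. Choose a constant A such that η, plus the interference from all other clusters at full power, is at most AL^{−α} at every receiver. Each switch uses 1 + AL^{−α} times its state vector. Since T < T_max, this respects the budget for large L, and it satisfies (2) by Lemma 2.

Each guard uses a least solution that attains (6). For large L, its pattern belongs to Π, by property 1 of Lemma 3 and continuity. By Lemma 1, the whole allocation is therefore near σ. By (7) and Lemma 4, the actual ambient level at guard c is at most (1 + ε(D_c − 1.3 + O(1/L)))ν̄. This is below the level in (6), so the guard satisfies (2).

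*Achieving T with noise 1 − η requires a satisfying assignment.* Let p be such an allocation. Signals from other clusters arrive with power O(L^{−α}) < T(1 − η), so they are never decoded. Each cluster thus satisfies its own constraints, with ambient levels at least 1 − η. Read σ from the switches, breaking ties by a fixed rule. By Lemma 2, p dominates 1 − η times the state vector on each switch.

The pattern π of a guard has (1 − η)μ^π(1) ≤ P. For large L this forces π ∈ Π, and p dominates (1 − O(L^{−α}))q^π on that guard. Hence p dominates a vector near σ. If a clause c were violated, then (7) and Lemma 4 would give an ambient level of at least (1 + ε(D_c − 0.7 − O(1/L)))ν̄ at its guard. This exceeds the level in (6) by a factor greater than one. By homogeneity the guard would need a power above P, a contradiction.

*The gap.* Now fix L. Only finitely many offsets occur, so the total received power at every receiver is bounded by a constant J. Put δ′ := η/(1 + J). From (2), achieving T with noise 1 + η implies achieving (1 + δ′)T with unit noise. Likewise, achieving (1 − δ′)T with unit noise implies achieving T with noise 1 − η.

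Finally, move the offsets to nearby rational points of the open cell. This changes all gains by factors uniformly close to one. Add sufficiently short fillers, and take δ := δ′/2. Then (a) holds, and (b) follows by deleting the fillers. ∎

#### 5. COMPUTATIONAL COMPLEXITY

In this section, we draw the consequences. The first theorem classifies all fixed targets. We use ETH in the form that 3-SAT with N variables and D clauses has no algorithm running in time 2^{o(N+D)} [12].

**Theorem 1.** *Fix α > 2, P > 0 and s ≥ 1. Then 0 < T_min < T_max, and for each fixed T > 0 the following holds.*

(a) *If T ≤ T_min, then T is feasible in every finite layout.*

(b) *If T ≥ T_max, then no receiver can cancel anything in a layout with at least three links, so feasibility is an LP problem.*

(c) *If T_min < T < T_max, there is δ > 0 such that it is NP-hard to distinguish square layouts with t\* ≥ (1 + δ)T from those with t\* < (1 − δ)T. Under ETH, this cannot be done in time 2^{o(√K)}. Both claims hold with offsets from a fixed finite set of rational points in the open cell.*

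*Proof.* Part (a) follows from (3). For (b), suppose that receiver k first decodes m ≠ k. Its own signal has received power at least T, and a third link adds positive interference. Hence 2^αP ≥ G_{mk}p_m > T(1 + T), that is, T < T_max.

At T = T_max, a switch together with any third link is infeasible. Indeed, no IC is possible, the ambient levels of the switch exceed one, and Lemma 2 then demands a power above P. Thus T_min < T_max.

For (c), write a 3-SAT instance as a tiling problem with Σ = {0, 1}, one row per variable and one column per clause. The color passed along a row is the value of its variable. The color passed along a column records whether an earlier row has satisfied its clause. The lists force it to start at 0 and end at 1. After padding, the array has side m = O(N + D).

Apply Lemma 5 and Proposition 6, and complete the result to a square layout with fillers. This layout has side O(m). Both steps are substitutions from fixed finite tables, so the reduction is polynomial and √K = O(N + D). ∎

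The exponent √K in part (c) cannot be raised.

**Theorem 2.** *Fix rational α > 2 and P > 0, a number of stages s, and ξ > 0. For square layouts with rational offsets, an allocation that achieves (1 − ξ)t\* can be found in time 2^{O(√K)} times a polynomial in the input length.*

*Proof.* It suffices to lose a factor 1 − O(ξ). With U := P min_k G_kk, we have U/(1 + ΓP) ≤ t\* ≤ U. So we need only try a constant number of targets T, spaced geometrically in this interval.

Suppose that p achieves T, and put w := min(P, ξ/Γ). Every link with G_kk w ≥ T(1 + ΓP) can raise its power to max(p_k, w) and cancel nothing. This adds at most ξ to the interference at any receiver. Every other link already has p_k ≥ T/G_kk > w/(1 + ΓP). After rounding down to a geometric grid, the powers take a constant number of values and achieve (1 − O(ξ))T.

Transmitters beyond some constant distance from a receiver contribute at most ξ in total, and they cannot be decoded. Ignoring them leaves one test per receiver, on a window of constant size, which need only be evaluated to relative accuracy ξ. Dynamic programming over the rows, keeping a constant number of them, solves this system with 2^{O(n)} states. ∎

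We turn to periodic layouts, which are specified by the offsets in one period. Without IC there is only one pattern. The componentwise infimum of the translates of a solution, over all periods of the layout, is again a solution, and it has those periods. Feasibility is then an LP problem on a single period. One stage of IC destroys both properties.

**Theorem 3.** *Fix α > 2, P > 0, s ≥ 1 and T_min < T < T_max. There is δ > 0 such that the following holds, with offsets from a fixed finite set of rational points.*

(a) *No algorithm distinguishes periodic layouts in which (1 + δ)T is feasible from those in which (1 − δ)T is infeasible.*

(b) *There is a periodic layout in which (1 + δ)T is feasible, but no allocation that is invariant under a nonzero translation achieves (1 − δ)T.*

*Proof.* Take a tiling problem on ℤ² with the same list in every square. Lemma 5 and Proposition 6 turn it effectively into a layout invariant under Λ(Bℤ²), which contains 2LBℤ². The constant δ and the table do not depend on the list. Whether a given finite set of tiles can tile the plane is undecidable [10]. This proves (a).

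For (b), use a set that tiles the plane but has no tiling invariant under a nonzero translation [10, 13]. Then (1 + δ)T is feasible. Suppose that an allocation achieving (1 − δ)T is invariant under a nonzero lattice vector. It is then invariant under a multiple of that vector in Λ(Bℤ²). The assignment read from the switches has the corresponding period, and so does the tiling read from the blocks. This is a contradiction. ∎

#### 6. EXAMPLE

We specialize the results to the simulation parameters of [1], with n × n cells in place of 2 × 2. There s = 1, α = 4, the lattice spacing is 100, the budget is 10, and the noise variance is 10^{−10}. In our units P = 10/(100⁴ · 10^{−10}) = 1000, so (3) gives T_max ≈ 125.99.

To bound T_min, put the four receivers of a 2 × 2 layout at their common corner. After one cancellation, the link with the smallest power still faces noise and two interferers that are at least as strong as its own signal. Hence T_min < 1/2.

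Theorems 1(c) and 3 therefore apply to every target with 1/2 ≤ T ≤ 125, that is, from about −3 dB to about 21 dB.

#### 7. CONCLUDING REMARKS

We showed that lattice geometry, geometric path loss, dominant direct gains and equal budgets do not make max-min power control with IC tractable at any nontrivial target. In this model, the mixed-integer framework of [1] cannot be replaced by a polynomial algorithm, or by a polynomial-time approximation scheme, unless P = NP. Nor can a large periodic network be reduced to a wrap-around computation in general.

These are worst-case statements for ideal cancellation. They are consistent with the fast solution of randomly drawn instances reported in [1]. The gap δ is small because information is carried by far-field dipole terms, and we have not tried to optimize it. The best polynomial-time approximation factor in the cellular model, and the largest possible loss of periodic allocations, remain open.
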